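# A Boundary-smoothed Kolmogorov-Smirnov Test for High-dimensional Data on General Interval: Minimax Rates and a Sample Size Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether $n$ observations in dimension $d$ have independent coordinates with a given continuous distribution $G$, supported on an arbitrary interval. The alternatives are separated from the null in Kolmogorov distance. They have bounded $\chi^2$-divergence from it, and their density ratio has a given modulus of continuity in each variable.

We propose a distribution-free Kolmogorov-Smirnov statistic that smooths the transformed data near the upper boundary and has no tuning parameter. When $d\ge n^3$, this one test attains the minimax separation rate for every $G$ and every modulus, and we give the rate explicitly. If the hazard rate of $G$ is eventually monotone, the test is optimal up to a logarithmic factor without any relation between $n$ and $d$.

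We also prove a dichotomy for the sample size needed to detect a fixed small distance. It is of order $\log d$ if the maxima of samples from $G$ obey Gnedenko's law of large numbers. Otherwise it is of order $d$ for infinitely many $d$. The standard Kolmogorov-Smirnov test needs order $d$ in every case.

## 1 Introduction

A distributional assumption often concerns many variables at once, for example when a long vector of errors is taken to be standard normal. The Kolmogorov distance is a natural measure of its failure, since it is the largest error made in the probability that no variable exceeds its threshold. In this article we ask how many observations are needed to detect such an error, and whether smoothing reduces that number.

Let $X_1,\dots,X_n$ be independent random vectors with distribution function $F_X$ on $\Omega^d$, where $\Omega\subseteq\mathbb R$ is an interval. For a given distribution function $G$ on $\Omega$, we test
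$$H_0:F_X=F,\qquad F(x)=\prod_{j=1}^dG(x_j).$$
Let $F_n$ be the empirical distribution function and $\|\cdot\|$ the supremum norm. The standard Kolmogorov-Smirnov (KS) statistic is
$$KS_n=\|F_n-F\|.$$
Under $H_0$ its mean is of order $\min(1,\sqrt{d/n})$. The upper bound is due to Heinrich *et al*. (2001) and the lower bound to Doerr (2014).

For $d=1$, Nadaraya (1964) replaced $F_n$ by a kernel estimator. Its advantage over $F_n$ is of second order (Reiss 1981), and it puts mass outside $\Omega$. Fauzi and Maesono (2020) removed the latter defect by smoothing after a bijective transformation, as Marron and Ruppert (1994) had done for densities. For small bandwidths their KS and Cramér-von Mises statistics are asymptotically equivalent to the standard ones under $H_0$, yet their simulations showed higher power. Two questions remain. Can boundary-free smoothing change the order of the sample size that a test needs? How does the answer depend on the interval and on the transformation?

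We answer both questions in high dimension. Minimax tests against smooth alternatives have mostly been studied for distances between densities (Ingster and Suslina 2003), where the rates suffer from the curse of dimensionality (Arias-Castro *et al*. 2018). For distribution functions, logarithmic dependence on $d$ is known when only margins of a fixed order are examined (Bücher and Pakzad 2024), or when the margins are down-weighted (Hinrichs *et al*. 2008). Here the distance is the full, unweighted Kolmogorov distance, and the alternative may involve all $d$ variables.

The deciding quantity turns out to be the residual life of $G$ beyond a high threshold. For the alternatives defined in section 2, order $\log d$ observations suffice when this residual life tends to zero in probability. That covers every interval with a finite upper end, and also the normal distribution. For the gamma and log-normal distributions, no test improves on the order of the standard one.

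The estimator is constructed in section 2, and the test and its optimality are treated in section 3. Section 4 gives the rates for common distributions. All proofs are in the appendix.

## 2 Boundary-smoothed distribution function estimator

Throughout, $d\ge8$ and $L>0$. We use the following conditions.

- **C1.** $G$ is continuous and strictly increasing on the open interval $\Omega$, and maps it onto $(0,1)$.
- **C2.** The modulus $\omega:[0,\infty)\to[0,1]$ is continuous, nondecreasing and subadditive, and vanishes exactly at $0$.
- **C3.** $F_X$ has a density $f$ with respect to $F$, and $|f(x)-f(x')|\le L\omega(|x_j-x_j'|)$ whenever $x,x'\in\Omega^d$ differ only in coordinate $j$.
- **C4.** $\int(f-1)^2\,\mathrm dF\le L^2$.

C1 and C2 are always assumed. We write $\mathcal A_d$ for the class of all $F_X$ satisfying C3 and C4. The usual Hölder condition corresponds to $\omega(u)=\min(1,u^s)$ with $0<s\le1$. Theorem 3.6 below examines the role of C4.

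We transform each coordinate by $G$ and use the bandwidth $1/k$, where $k\in\mathcal K=\{2,\dots,d\}\cup\{\infty\}$. For finite $k$ and $u,v\in[0,1]$, let
$$W_k(u,v)=\begin{cases}I(v\le u),&v\le1-1/k,\\ \{1-k(1-u)\}_+,&v>1-1/k,\end{cases}$$
and let $W_\infty(u,v)=I(v\le u)$. Our estimator is
$$\widetilde F_k(x)=\frac1n\sum_{i=1}^n\prod_{j=1}^dW_k\big(G(x_j),G(X_{ij})\big),\qquad x\in[-\infty,\infty]^d.$$
A transformed coordinate that falls in the strip $(1-1/k,1)$ is spread uniformly over that strip. Hence $\widetilde F_k$ is a distribution function with no mass outside $\Omega^d$, it is unbiased under $H_0$, and $\widetilde F_\infty=F_n$. Unlike the estimator of Fauzi and Maesono (2020), it does not smooth in the interior. Only the upper boundary is involved because distribution functions measure lower orthants.

Put $V(k)=k\log(ed/k)$ for $1\le k\le d$, $V(\infty)=d$, and
$$\sigma_k=\sqrt{V(k)/n}.$$
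The first theorem shows that smoothing replaces $d$ by $V(k)$ in the random error.

**Theorem 2.1.** *There is an absolute constant $C_0$ such that, under $H_0$,*
$$E\|\widetilde F_k-F\|\le C_0\sigma_k,\qquad k\in\mathcal K.$$

Next we measure how much of a departure from $H_0$ is lost by smoothing. Define the bijection $g:(0,\infty)\to\Omega$ and the metric $\delta$ by
$$g(t)=G^{-1}(1-e^{-t}),\qquad\delta(t,t')=\omega(|g(t)-g(t')|).$$
For $2\le k\le d$, let
$$b_k=\max_{\log k\le t\le t'\le\log d}\min\{\delta(t,t'),e^{t-t'}\},\qquad\tau_d=\int_0^\infty\delta(\log d,\log d+u)e^{-u}\,\mathrm du,$$
and put $\beta_k=b_k+\tau_d$ and $\beta_\infty=0$. If $Y\sim G$, then $e^{t-t'}=P(Y>g(t')\mid Y>g(t))$. Thus $\beta_k$ is small when the residual life of $Y$ beyond high thresholds is small in probability.

**Theorem 2.2.** *For every $F_X\in\mathcal A_d$ and $k\in\mathcal K$,*
$$\|F_X-F\|\le\|E\widetilde F_k-F\|+5L\beta_k.$$

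**Remark 2.3.** When $\Omega$ is unbounded above, the strip is a half-line on the scale of the data, and $f$ need not be nearly constant on it. The usual bias calculation then fails. The proof uses C3 to move each threshold a short way, and C4 to show that the thresholds which remain far out contribute little. The result compares a supremum with the supremum over a smaller product set, with constants free of $d$. Becker *et al*. (2023) obtained inequalities of this type for polynomials of bounded degree.

## 3 Boundary-smoothed KS test

Following the usual device of adaptive testing (Spokoiny 1996), we maximize over the bandwidth:
$$\widetilde{KS}=\max_{k\in\mathcal K}\frac{\|\widetilde F_k-F\|}{\sigma_k}.$$
This is a function of the variables $G(X_{ij})$ alone, so its null distribution depends only on $n$ and $d$. Fix $\alpha\in(0,1/2)$. The proposed test rejects $H_0$ when $\widetilde{KS}$ exceeds its null $(1-\alpha)$-quantile. It uses neither $\omega$ nor $L$.

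We say that a test *detects distance $\varepsilon$* if its level is at most $\alpha$ and its power is at least $1-\alpha$ at every $F_X\in\mathcal A_d$ with $\|F_X-F\|\ge\varepsilon$. The minimax separation $\varepsilon^*_{n,d}$ is the infimum of the distances that some test detects. Define
$$\rho_{n,d}=\min\Big\{1,\ \min_{k\in\mathcal K}(\beta_k+\sigma_k)\Big\}.$$

**Theorem 3.1.** *There is a constant $C$, depending only on $\alpha$ and $L$, such that the proposed test detects distance $C\rho_{n,d}$ for all $n$, $d$, $G$ and $\omega$.*

In high dimension no test does better, even one designed for the given $G$ and $\omega$. Write
$$a_k=\delta(\log k,\log k+1)>0.$$

**Theorem 3.2.** *If $d\ge n^3$, then for every $G$ and $\omega$,*
$$c\,a_2\,\rho_{n,d}\le\varepsilon^*_{n,d}\le C\rho_{n,d},$$
*where $c,C>0$ depend only on $\alpha$ and $L$.*

No regularity of the tail of $G$ is assumed here. The factor $a_2$ does not depend on $n$ or $d$, and only reflects the spread of $G$ above its median. For other relations between $n$ and $d$ we have the following bound.

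**Theorem 3.3.** *For all $n$, $d$, $G$ and $\omega$,*
$$\varepsilon^*_{n,d}\ge c\max_{2\le k\le d}\min(a_k,\sigma_k),$$
*where $c>0$ depends only on $\alpha$ and $L$. Suppose further that $g$ is concave or convex near infinity, as it is when $G$ has an eventually monotone hazard rate. Then*
$$\rho_{n,d}\le C'\varepsilon^*_{n,d}\log(e/\varepsilon^*_{n,d}),$$
*where $C'$ does not depend on $n$ or $d$.*

Now let $N(\varepsilon,d)$ be the least $n$ for which some test detects distance $\varepsilon$. Consider the condition
$$g(t+1)-g(t)\to0\qquad(t\to\infty).\tag{S}$$
It holds exactly when either $\sup\Omega<\infty$, or
$$\frac{1-G(x+u)}{1-G(x)}\to0\quad(x\to\infty)\qquad\text{for every }u>0.$$
By Gnedenko (1943), this is the law of large numbers for maxima: for independent $Y_i\sim G$, there are constants $c_m$ with $\max_{i\le m}Y_i-c_m\to_p0$. The proofs use only the form (S).

**Theorem 3.4.** *Given $G$, $\omega$, $L$ and $\alpha$, there is $\varepsilon_0>0$ such that the following holds for each $\varepsilon\in(0,\varepsilon_0)$, with positive constants that do not depend on $d$.*

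1. *If (S) holds, then $c\varepsilon^{-2}\log d\le N(\varepsilon,d)\le C_\varepsilon\log d$ for all $d$.*
2. *If (S) fails, then $c\varepsilon^{-2}d\le N(\varepsilon,d)\le C\varepsilon^{-2}d$ for infinitely many $d$.*

*The proposed test attains both upper bounds.*

In particular, if $o(d)$ observations suffice for every fixed distance, then $O(\log d)$ observations suffice. The standard test never shares this gain, even with its exact critical value.

**Theorem 3.5.** *For every $\zeta>0$ there is $c=c(\zeta,G,\omega,L)>0$ with the following property. For all $n$ and $d$, some $F_X\in\mathcal A_d$ satisfies*
$$\|F_X-F\|\ge c\min(1,\sqrt{d/n}),$$
*while every test of level at most $\alpha$ with rejection region $\{KS_n>q\}$ has power at most $\alpha+\zeta$ at $F_X$.*

Condition C4 excludes, for example, a fixed change in each of $d$ independent coordinates when $d$ is large. To admit such alternatives, let $\mathcal L_d$ consist of all $F_X$ with a positive density $f$ with respect to $F$ such that $\log f$ satisfies the inequality in C3. No divergence bound is imposed. Define $N_{\mathcal L}(\varepsilon,d)$ as before, with $\mathcal L_d$ in place of $\mathcal A_d$. For this class, a logarithmic sample size requires a finite upper boundary.

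**Theorem 3.6.** *If $\sup\Omega<\infty$, then $N_{\mathcal L}(\varepsilon,d)=O(\log d)$ for every $\varepsilon>0$, and the proposed test attains this order. If $\sup\Omega=\infty$, then $N_{\mathcal L}(\varepsilon,d)/\log d\to\infty$ for every sufficiently small $\varepsilon>0$.*

## 4 Examples

Take $\omega(u)=\min(1,u^s)$ with $0<s\le1$. Suppose that $d\ge n^3$ and that $\nu=n/\log d$ is sufficiently large. Table 1 gives the order of $\varepsilon^*_{n,d}$. It covers all eight distributions simulated by Fauzi and Maesono (2020).

**Table 1.** Minimax separation over $\mathcal A_d$, where $x_+=\sup\Omega$.

| Upper tail of $G$ | Examples | Order of $\varepsilon^*_{n,d}$ |
|---|---|---|
| $x_+<\infty$, density $\asymp(x_+-x)^{\theta-1}$, $\theta>0$ | uniform ($\theta=1$), $Beta(\cdot,\theta)$ | $\nu^{-s/(2s+\theta)}$ |
| $x_+=\infty$, hazard rate $\asymp x^{\theta-1}$, $\theta>1$ | normal and absolute normal ($\theta=2$), Weibull with shape $\theta$ | $(\log\log\nu)^s(\log\nu)^{-s(1-1/\theta)}$ |
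| $x_+=\infty$, hazard rate eventually bounded | gamma, log-normal, logistic | $1$ |

To verify the table, note that $g'(t)$ is the reciprocal of the hazard rate at $g(t)$. Also $\sigma_k\asymp\sqrt{k/\nu}$ for $k\le\nu$, and $\sigma_k$ is bounded below for $k\ge\nu$.

In the first row $g'(t)\asymp e^{-t/\theta}$, so $\beta_k\asymp k^{-s/\theta}$ for $k\le\nu$. We take $k\asymp\nu^{\theta/(2s+\theta)}$.

In the second row $g'(t)\asymp t^{1/\theta-1}$. The order of $b_k$ is attained at $t=\log k$ and $t'-t\asymp\log\log k$. This gives $\beta_k\asymp(\log\log k)^s(\log k)^{-s(1-1/\theta)}$ for large $k\le\nu$, and we take $k\asymp\sqrt\nu$.

In the third row $a_d$ is bounded below. Theorems 3.1 and 3.3 then give $\varepsilon^*_{n,d}\asymp\min(1,\sqrt{d/n})$ for all $n$ and $d$.

**Remark 4.1.** An increasing bijection of the coordinates preserves both the Kolmogorov distance and $\widetilde{KS}$, but it changes the meaning of C3. For a uniform null, imposing C3 on the original, probit or logit scale gives the first, second or third row, respectively. The probit and logit transformations performed almost identically in the distribution function simulations of Fauzi and Maesono (2020). As scales for measuring smoothness, they lie on opposite sides of Theorem 3.4. For $d\ge n^3$ the user need not choose a scale, since the same test is rate optimal for all of them.

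## 5 Conclusion

We have studied the testing of a product null on a general interval against uniformly continuous density ratios with bounded $\chi^2$-divergence. Under (S), smoothing near the boundary reduces the sample size of the KS test from order $d$ to order $\log d$. Without (S), no test achieves such a reduction. For $d\ge n^3$, one distribution-free test is minimax rate optimal for every $G$ and every modulus.

For $d<n^3$ and general $G$, the exact rate remains open, as do the rates under higher-order smoothness. Our results concern sample size only. Even the standard statistic is hard to compute in high dimension (Giannopoulos *et al*. 2012), and we claim no efficient algorithm for ours.

## Appendix

We write $P_0$ and $E_0$ for probability and expectation under $H_0$. On $[1,d]$, the function $V(k)$ increases and $V(k)/k$ decreases. We use three published results.

* **Bracketing** (van der Vaart and Wellner 1996, Theorem 2.14.2). For a class of indicator functions with $L_2(P)$ bracketing numbers $N_{[\,]}(u)$,
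$$E\sup|P_n-P|\le Cn^{-1/2}\int_0^1\sqrt{1+\log N_{[\,]}(u)}\,\mathrm du.$$
* **Bounded differences** (McDiarmid 1989). Suppose that changing one of $n$ independent observations changes a statistic $S$ by at most $1/n$. Then each of $P(S-ES\ge u)$ and $P(S-ES\le-u)$ is at most $e^{-2nu^2}$.
* **Doerr (2014, Theorem 1).** If $d\le n$, then $E_0KS_n\ge c_0\sqrt{d/n}$ for an absolute constant $c_0>0$.

### Proof of Theorem 2.1

We may take $G$ uniform on $(0,1)$. For finite $k$, the function $\widetilde F_k-F$ is affine in each $x_j\in[1-1/k,1]$. It equals $F_n-F$ when every $x_j$ lies in $[0,1-1/k]\cup\{1\}$. Hence $\|\widetilde F_k-F\|$ is the supremum of $|P_n-P_0|$ over the boxes
$$B(p)=\prod_j[0,1-p_j],\qquad p_j\in\{0\}\cup[1/k,1].$$
This is also true for $k=\infty$.

Fix $\eta\in(0,1)$, and put $A=\lceil\log(e/\eta)\rceil$ and $m=\min(d,Ak)$. Let $\mathcal P$ be the set of $p\in[0,1]^d$ with at most $m$ nonzero entries and $\sum p_j\le A$.

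For $p\in\mathcal P$, choose a set $S$ of $m$ indices containing its support. On $S$, round $p_j$ down to a multiple $p_j^-$ of $\eta/m$, and put $p_j^+=\min(1,p_j^-+\eta/m)$. Off $S$, put $p_j^\pm=0$. Then $B(p^+)\subseteq B(p)\subseteq B(p^-)$, and the two outer volumes differ by at most $\eta$. The number of pairs $(S,p^-)$ is at most
$$\binom dm\binom{\lfloor Am/\eta\rfloor+m}{m}\le e^{V(m)}\{e(1+A/\eta)\}^m.$$

Now let $p$ have entries in $\{0\}\cup[1/k,1]$. If $\sum p_j\le A$, then $p\in\mathcal P$. Otherwise, keep its nonzero entries in turn until their sum reaches $A$, reducing the last one if necessary. This gives $p'\in\mathcal P$ with $p'\le p$ and $\sum p_j'=A$. Then $B(p)$ lies between $\emptyset$ and $B(p'^-)$, whose volume is at most $e^{-A}+\eta\le2\eta$.

Since $m\le V(m)\le AV(k)$, we obtain
$$\log N_{[\,]}(\sqrt{2\eta})\le CV(k)\log^2(e/\eta).$$
The bracketing inequality completes the proof. ∎

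### Proof of Theorem 2.2

The case $k=\infty$ is trivial, so let $k\le d$. Under $H_0$, write an observation as $(g(T_1),\dots,g(T_d))$, where the $T_j$ are independent standard exponential variables. Let $\Delta(T)=f(g(T_1),\dots,g(T_d))-1$. We shall use the inequality
$$\sum_jp_j\prod_{l\ne j}(1-p_l)\le1,\qquad p_j\in[0,1],\tag{A.1}$$
whose left side is the probability of exactly one success in independent trials.

*Step 1: truncation.* Let $\Delta^*$ be $\Delta$ with every $T_j$ replaced by $T_j\wedge\log d$. By C3,
$$|\Delta-\Delta^*|\le L\sum_j\delta(T_j\wedge\log d,T_j).$$
The sum has mean $\tau_d$. It is bounded by a binomial $(d,1/d)$ variable, whose second moment is at most $2$. Together with C4, this gives
$$E_0|\Delta-\Delta^*|\le L\tau_d,\qquad\{E_0(\Delta^*)^2\}^{1/2}\le3L.\tag{A.2}$$

Note that $b_k<1$. Fix $\varepsilon\in(b_k,1)$ and put $\ell=2\log(1/\varepsilon)$. By the definition of $b_k$, two points of $[\log k,\log d]$ at distance at most $\ell/2$ have $\delta$-distance at most $\varepsilon$. So every one-variable section $\phi$ of $\Delta^*$ satisfies
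$$|\phi(t)-\phi(t')|\le2L\varepsilon\qquad\text{if }\log k\le t\le t'\le t+\ell.\tag{A.3}$$

*Step 2: moving the thresholds.* Fix $x\in\Omega^d$, and write $x_j=g(t_j)$ and $p_j=e^{-t_j}$. Put $s_j=t_j$ if $t_j\le\log k$, and $s_j=\max(\log k,t_j-\ell)$ otherwise. Define
$$I_j=I(T_j\le t_j),\qquad w_j=1-e^{s_j-t_j}I(T_j>s_j).$$
Both take values in $[0,1]$ and have mean $1-p_j$. Also $F_X(x)-F(x)=E_0[\Delta\prod_jI_j]$.

For a section $\phi$ of $\Delta^*$ in coordinate $j$,
$$E_0[\phi(T_j)(I_j-w_j)]=p_j\int_0^\infty\{\phi(s_j+u)-\phi(t_j+u)\}e^{-u}\,\mathrm du.$$
By (A.3), this is at most $2L\varepsilon p_j$ in absolute value. Replacing the factors one at a time and using (A.1), we get
$$\Big|E_0\Big[\Delta^*\Big(\prod_jI_j-\prod_jw_j\Big)\Big]\Big|\le2L\varepsilon.\tag{A.4}$$

*Step 3: removing the distant thresholds.* Let $J=\{j:t_j>\log k+\ell\}$. For $j\in J$ we have $e^{s_j-t_j}=\varepsilon^2$, so $Var(w_j)\le\varepsilon^2p_j$. Moreover $E_0w_j^2\le1-p_j$. By independence and (A.1),
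$$Var\Big(\prod_{j\in J}w_j\Big)\le\sum_{j\in J}Var(w_j)\prod_{l\in J\setminus\{j\}}E_0w_l^2\le\varepsilon^2.$$
Put $\pi=\prod_{j\in J}(1-p_j)\le1$. The Cauchy-Schwarz inequality and (A.2) give
$$\Big|E_0\Big[\Delta^*\prod_jw_j\Big]-\pi E_0\Big[\Delta^*\prod_{j\notin J}w_j\Big]\Big|\le3L\varepsilon.\tag{A.5}$$

For $j\notin J$ we have $w_j=W_k(G(x_j),1-e^{-T_j})$. Hence $E_0[\Delta\prod_{j\notin J}w_j]$ is the value of $E\widetilde F_k-F$ at the point obtained from $x$ by setting $x_j=\infty$ for $j\in J$. Combining (A.4), (A.5) and two uses of the first bound in (A.2), we find
$$|F_X(x)-F(x)|\le\|E\widetilde F_k-F\|+2L\tau_d+5L\varepsilon.$$
Letting $\varepsilon\downarrow b_k$ proves the theorem. ∎

### Proof of Theorem 3.1

By Theorem 2.1, bounded differences and $V(k)\ge\min(k,d)$,
$$P_0(\widetilde{KS}>C_0+z)\le\sum_{k\in\mathcal K}e^{-2z^2V(k)}\le2\sum_{k\ge2}e^{-2z^2k}.$$
Choose $z=z(\alpha)$ so that this bound and $e^{-2z^2}$ are both at most $\alpha$. The critical value is then at most $C_0+z$.

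Put $C_1=C_0+2z+1$, and suppose that
$$\|E\widetilde F_k-F\|\ge C_1\sigma_k\quad\text{for some }k\in\mathcal K.\tag{A.6}$$
Choose $x$ with $|E\widetilde F_k(x)-F(x)|\ge(C_0+2z)\sigma_k$. Bounded differences, applied to $\widetilde F_k(x)$, shows that the test accepts with probability at most $e^{-2z^2V(k)}\le\alpha$. This step is valid for any $F_X$.

By Theorem 2.2, (A.6) holds whenever $F_X\in\mathcal A_d$ and $\|F_X-F\|\ge(5L+C_1)\min_k(\beta_k+\sigma_k)$. If this minimum exceeds $1$, the claim is vacuous, because no Kolmogorov distance exceeds $1$. ∎

### A lemma for the lower bounds

We use the second moment method (Ingster and Suslina 2003). For a prior on alternatives, let $\chi^2$ denote the $\chi^2$-divergence of the resulting mixture law of the sample from its null law. Every test of level $\alpha$ has average power at most $\alpha+\sqrt{\chi^2}$. So if $\chi^2<(1-2\alpha)^2$ and all the alternatives in the prior belong to $\mathcal A_d$ and have distance at least $\varepsilon$, then $\varepsilon^*_{n,d}\ge\varepsilon$.

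The two priors below are modelled on those for sparse means (Baraud 2002) and sparse principal components (Berthet and Rigollet 2013). Let $Y,Y'$ be independent with law $G$.

**Lemma A.1.** *Let $\psi:\Omega\to[0,1]$ be nondecreasing and vanish where $G\le1/2$. Let $r\in\{1,2\}$, let $m$ be an integer with $1\le m\le d/(2r)$, and let $0<\lambda\le\min(1,L)$. Suppose that, for some $p>0$,*
$$v:=E\psi^2(Y)\le p\le\frac1{4m},\qquad\lambda|\psi(x)-\psi(x')|\le L\omega(|x-x'|).$$
*Put $\gamma=E[\psi(Y)I(G(Y)>1-p)]$ and $M=\lfloor d/(2rm)\rfloor$. Then there is a prior on $\mathcal A_d$ whose members satisfy $\|F_X-F\|\ge\lambda(m\gamma/6)^r$, and for which*
$$1+\chi^2\le\exp\Big\{\frac mM\big(\cosh(2n\lambda^2v)-1\big)\Big\}\qquad\text{if }r=1,\tag{A.7}$$
$$1+\chi^2\le\Big(1-\frac{16n\lambda^2v^2m}{\log(eM)}\Big)^{-1}\qquad\text{if }r=2\text{ and the bracket is positive}.\tag{A.8}$$

*Proof.* Form $r$ groups of $m$ blocks, each block consisting of $M$ pairs of coordinates, with all pairs disjoint. Independently in each block, choose a pair uniformly and give it a uniformly random order $(j,j')$. Let $A_h(x)$ be the sum of $\psi(x_j)-\psi(x_{j'})$ over the chosen pairs of group $h$. Define
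$$f=1+\lambda\prod_{h=1}^r\sin A_h.$$
Under $H_0$ the $A_h$ are independent and symmetric, so $f$ is a density. Each coordinate occurs at most once, so C3 holds. C4 holds because $|f-1|\le\lambda$.

*The distance.* Let $y=G^{-1}(1-p)$ and $\xi=\psi(Y)-\psi(Y')$. Set $x_{j'}=y$ for the second member of every chosen pair, and set all other coordinates of $x$ to $\infty$. Then
$$F_X(x)-F(x)=\lambda(\operatorname{Im}z^m)^r,\qquad z=E[e^{\mathrm i\xi}I(Y'\le y)].$$
Since $E\xi^2\le2v$, we have $\operatorname{Re}z\ge1-p-v\ge1-1/(2m)$. Thus $|z|^m\ge1/2$.

By symmetry, $\operatorname{Im}z=E[\sin\xi\;I(Y'\le y<Y)]$, and $0\le\xi\le1$ on this event. Restricting to $G(Y')\le1/2$ for the lower bound, we get
$$\tfrac12\gamma\sin1\le\operatorname{Im}z\le p.$$
As $|z|\le1$ and $\operatorname{Re}z\ge1/2$, it follows that $\operatorname{Im}z\le\arg z\le2p\le1/(2m)$. Therefore
$$\operatorname{Im}z^m=|z|^m\sin(m\arg z)\ge\tfrac14m\gamma\sin^21\ge m\gamma/6.$$

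*The divergence.* Take two independent draws $A,A'$ for one group. Let $N_0$ count the blocks in which different pairs are chosen. Let $N_+$ and $N_-$ count those in which the same pair is chosen with the same and the opposite order. Put $\kappa_l=E\cos(l\xi)=|Ee^{\mathrm il\psi(Y)}|^2\in[0,1]$. Then
$$R:=E_0[\sin A\sin A']=\tfrac12\kappa_1^{2N_0}\big(\kappa_2^{N_-}-\kappa_2^{N_+}\big).$$
Thus $R$ is symmetrically distributed. Since $1-\kappa_2\le4v$, we also have $|R|\le2v|Z|$, where $Z=N_+-N_-$. The moment generating function of $Z$ is
$$Ee^{uZ}=\{1+(\cosh u-1)/M\}^m.$$
With independent copies $R_h$ of $R$,
$$1+\chi^2=E\Big(1+\lambda^2\prod_hR_h\Big)^n\le E\exp\Big(n\lambda^2\prod_hR_h\Big).$$
For $r=1$, the right side equals $E\cosh(n\lambda^2R)\le E\cosh(2n\lambda^2vZ)$. This gives (A.7).

For $r=2$, it is at most $(Ee^{wZ^2})^2$ with $w=2n\lambda^2v^2$. Put $\ell=\log(eM)$. We claim that
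$$1+(\cosh u-1)/M\le e^{2u^2/\ell}.$$
For $|u|\ge\ell$, the left side is at most $e^{|u|}$. For $|u|\le\ell$, the claim follows from $\cosh u-1\le u^2e^\ell/(2\ell^2)$. Now let $U$ be an independent standard normal variable. Then
$$Ee^{wZ^2}=Ee^{\sqrt{2w}\,UZ}\le Ee^{4mwU^2/\ell}=(1-8mw/\ell)^{-1/2},$$
which gives (A.8). ∎

### Proof of Theorem 3.2

The upper bound is Theorem 3.1. For the lower bound, we use Lemma A.1 with $r=1$ and a constant $\lambda\le\min(1/4,L)$ such that $e^{\lambda^4}-1<(1-2\alpha)^2$.

Suppose that the hypotheses of the lemma hold and that $nv\le\log(ed)$. Then $u=2n\lambda^2v$ satisfies $u\le\frac18\log(ed)$ and $mu\le n\lambda^2/2$. Since $M\ge d/(4m)$ and $d\ge n^3$, the exponent in (A.7) is at most
$$\frac{4m^2}{d}\cdot\frac{u^2e^u}{2}\le\frac{\lambda^4n^2(ed)^{1/8}}{2d}\le\lambda^4.$$
Hence $\varepsilon^*_{n,d}\ge\lambda m\gamma/6$. We apply this twice.

First take
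$$\psi(x)=\omega\big((x-g(\log d))_+\big),\qquad p=1/d,\qquad m=\lfloor d/4\rfloor.$$
Subadditivity gives the required modulus. We have $v\le1/d$, $nv\le1$ and $\gamma=\tau_d/d$. Therefore
$$\varepsilon^*_{n,d}\ge\lambda\tau_d/48.\tag{A.9}$$

Next fix $2\le k<d$, put $\varepsilon=\min(b_k,\sigma_k)$, and let $(t,t')$ attain the maximum in $b_k$. Take
$$\psi(x)=\tfrac12\min\big\{\varepsilon,\omega\big((x-g(t))_+\big)\big\},\qquad p=e^{-t'}/2,\qquad m=\lfloor e^{t'}/2\rfloor.$$
Then $1\le m\le d/2$, $1/8\le mp\le1/4$ and $v\le\varepsilon^2e^{-t}/4$. The inequality $\varepsilon\le e^{t-t'}$ gives $v\le p$. The inequalities $\varepsilon\le\sigma_k$ and $t\ge\log k$ give $nv\le\log(ed)$. Finally, $\varepsilon\le\delta(t,t')$ gives $\gamma=p\varepsilon/2$. Therefore
$$\varepsilon^*_{n,d}\ge\lambda\min(b_k,\sigma_k)/96.\tag{A.10}$$

Let $k$ be the first index with $b_k\le\sigma_k$. It exists because $b_d=0$. If $k=2$, then
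$$\min(b_2,\sigma_2)=b_2\ge\min(a_2,1/e)\ge a_2\rho_{n,d}/e.$$
If $k>2$, then
$$\rho_{n,d}\le\tau_d+2\sigma_k\le\tau_d+3\sigma_{k-1}=\tau_d+3\min(b_{k-1},\sigma_{k-1}).$$
In both cases the result follows from (A.9), (A.10) and $a_2\le1$. ∎

### Proof of Theorem 3.3

Fix $2\le k\le d$. Apply Lemma A.1 with $r=2$ and
$$\psi(x)=\frac14\min\Big\{1,\frac{\omega((x-g(\log k))_+)}{a_k}\Big\},\qquad p=\frac1{16k},\qquad m=\lceil k/8\rceil,\qquad\lambda=c_1\min(a_k,\sigma_k),$$
where $c_1\le\min(1,L)$. The hypotheses hold because $v\le p$ and $m\le\min(k,d/4)$. Since $\gamma=p/4$ and $mp\ge1/128$, the distance is at least $\lambda/3072^2$.

Also $M\ge\max(1,d/(8k))$, so $\log(eM)\ge\frac14\log(ed/k)$. Hence
$$\frac{16n\lambda^2v^2m}{\log(eM)}\le\frac{\lambda^2}{4\sigma_k^2}\le\frac{c_1^2}{4}.$$
Taking $c_1$ small in (A.8) proves the first assertion.

For the second, put $\bar a_k=\sup_{t\ge\log k}\delta(t,t+1)$. For $t\ge\log k$ we have $\delta(t,t+u)\le\lceil u\rceil\bar a_k$. This gives $\tau_d\le2\bar a_k$. Separating the cases $u\le\log(1/\bar a_k)$ and $u>\log(1/\bar a_k)$ gives $b_k\le\bar a_k\log(e/\bar a_k)$. So, for every $G$,
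$$\beta_k\le3\bar a_k\log(e/\bar a_k),\qquad2\le k\le d.\tag{A.11}$$

If $g$ is eventually convex, then $a_d$ is bounded below. The first assertion with $k=d$ gives $\varepsilon^*_{n,d}\ge c'\min(1,\sqrt{d/n})\ge c'\rho_{n,d}$.

If $g$ is eventually concave, then $\bar a_k=a_k$ for all but finitely many $k$. Hence
$$\mu:=\max_{2\le k\le d}\min(\bar a_k,\sigma_k)\le C\varepsilon^*_{n,d}.$$
If $\bar a_k>\sigma_k$ for all $k\le d$, then $\rho_{n,d}\le\sigma_d=\mu$. If $\bar a_2\le\sigma_2$, then $\rho_{n,d}\le1\le\mu/a_2$. Otherwise, the first $k$ with $\bar a_k\le\sigma_k$ satisfies $\sigma_k\le2\sigma_{k-1}\le2\mu$, and (A.11) gives $\rho_{n,d}\le C\mu\log(e/\mu)$. Since $u\log(e/u)$ increases on $(0,1]$, the second assertion follows. ∎

### Proof of Theorem 3.4

Suppose that (S) holds. Then $\bar a_k\to0$, and $\bar a_k$ does not depend on $d$. Let $C$ be the constant of Theorem 3.1. By (A.11), there is $k=k(\varepsilon)$ with $C\beta_k\le\varepsilon/2$ for all $d\ge k$. The proposed test therefore detects distance $\varepsilon$ as soon as
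$$n\ge4C^2\varepsilon^{-2}k\log(ed).$$
For $d<k$ the same sample size suffices, because $\rho_{n,d}\le\sqrt{d/n}$.

Conversely, suppose that some test detects a distance $\varepsilon<ca_2$, where $c$ is the constant of Theorem 3.3. That theorem forces $\varepsilon\ge c\sigma_2$, so $n\ge c^2\varepsilon^{-2}\log d$.

Now suppose that (S) fails. Then there is $\eta>0$ such that $g(t+1)-g(t)\ge2\eta$ for arbitrarily large $t$. The interval $[t,t+1]$ is covered by the two intervals $[\log k,\log k+1]$ with $k=\lfloor e^t\rfloor$ and $k=\lfloor e^t\rfloor+1$. Hence $a_d\ge\omega(\eta)$ for infinitely many $d$. For these $d$ and for $\varepsilon<c\,\omega(\eta)$, Theorem 3.3 with $k=d$ gives $N(\varepsilon,d)\ge c^2\varepsilon^{-2}d$. The upper bound follows from Theorem 3.1 and $\rho_{n,d}\le\sqrt{d/n}$. ∎

### Proof of Theorem 3.5

Put $\varrho=\min(1,\sqrt{d/n})$, so that $n\varrho^2=\min(n,d)$. Let $\eta\in(0,1)$ be a small constant depending only on $\zeta$, and let $x^0=G^{-1}(\eta)$.

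Choose a smooth $\phi\not\equiv0$ with compact support in $\Omega\cap(-\infty,x^0)$ and $\int\phi\,\mathrm dG=0$. By C2, $\omega(u)\ge\frac12\omega(1)\min(u,1)$. After scaling $\phi$, we may therefore assume that $|\phi|\le\min(1,L)$ and that $\phi$ has modulus $L\omega$. Then
$$f(x)=1+\eta\varrho\,\phi(x_1)$$
defines $F_X\in\mathcal A_d$ with $\|F_X-F\|=c\varrho\le\eta\varrho$, where $c>0$ does not depend on $n$ or $d$.

Fix $n_0$ with $\exp(-c_0^2n_0/2)\le1/2$. If $\min(n,d)\le n_0$, this alternative has $\chi^2\le e^{n_0\eta^2}-1$. The claim then holds for every test when $\eta$ is small.

Suppose that $\min(n,d)>n_0$. Doerr's bound, applied to the first $\min(n,d)$ coordinates, gives $E_0KS_n\ge c_0\varrho$. By bounded differences, $P_0(KS_n\ge c_0\varrho/2)\ge1/2>\alpha$. Hence $q\ge c_0\varrho/2$.

The process $\{F_n(x):x_1\ge x^0\}$ has the same law under $F_X$ as under $F$. So $|F_n-F|$ exceeds $q$ on this region with probability at most $\alpha$.

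It remains to bound $D=\sup_{x_1\le x^0}|F_n(x)-F_X(x)|$. The number $K$ of observations with first coordinate at most $x^0$ is binomial $(n,\eta)$. Given $K$, these observations form a sample from a product of continuous laws. Theorem 2.1 with $k=\infty$ gives
$$ED\le\frac{C_0\sqrt d\,E\sqrt K}{n}+E\Big|\frac Kn-\eta\Big|\le(C_0+1)\sqrt{\eta d/n}.$$
Also $ED\le2\eta$, so $ED\le(C_0+2)\sqrt\eta\,\varrho$. By Markov's inequality, $P(D+\eta\varrho>c_0\varrho/2)\le\zeta$ when $\eta$ is small. The power is thus at most $\alpha+\zeta$. ∎

### Proof of Theorem 3.6

Suppose that $x_+=\sup\Omega<\infty$, and put $\omega_k=\omega(x_+-g(\log k))$, which tends to $0$. Let $F_X\in\mathcal L_d$, and let $(Y_1,\dots,Y_d)$ have law $F_X$. Given the other coordinates, the density of $Y_j$ with respect to $G$ lies in $[e^{-L},e^L]$. Its oscillation on $(g(\log k),x_+)$ is at most $Le^L\omega_k$.

Fix $x$ and put $p_j=1-G(x_j)$. Given the other coordinates, the variables $I(Y_j\le x_j)$ and $W_k(G(x_j),G(Y_j))$ both have mean at most $1-e^{-L}p_j$. These two conditional means differ by at most $Le^L\omega_kp_j$. We replace one factor at a time and bound the expectation of the remaining factors by successive conditioning. With (A.1), this gives
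$$|F_X(x)-E\widetilde F_k(x)|\le Le^L\omega_k\sum_jp_j\prod_{l\ne j}(1-e^{-L}p_l)\le Le^{2L}\omega_k.$$
Choose $k$ so that the right side is at most $\varepsilon/2$. If $d\ge k$, $\|F_X-F\|\ge\varepsilon$ and $n\ge4C_1^2\varepsilon^{-2}k\log(ed)$, then (A.6) holds. This proves the first assertion.

Now suppose that $\sup\Omega=\infty$. Put
$$m=\lfloor d^{1/3}\rfloor,\qquad M=\lfloor d/m\rfloor,\qquad y=g(\log m),\qquad q_d=1-G(y-1),$$
so that $q_d\to0$. Let $\psi(x)=\omega(\min\{1,(x-y+1)_+\})$ and $\lambda=\min(1,L)/2$. Form a set $S$ by choosing one coordinate uniformly and independently from each of $m$ disjoint blocks of size $M$. Then
$$f_S(x)=\prod_{j\in S}\big\{1+\lambda(\psi(x_j)-E\psi(Y))\big\}$$
defines a member of $\mathcal L_d$.

Evaluate the distribution functions at $x_j=y$ for $j\in S$ and $x_j=\infty$ otherwise. Since $E\psi(Y)\le q_d\to0$,
$$F(x)-F_X(x)\to e^{-1}-e^{-1-\lambda\omega(1)}>0.$$
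Since $Var\,\psi(Y)\le q_d$, two independent choices $S,S'$ give
$$1+\chi^2\le Ee^{nq_d|S\cap S'|}\le\exp\big(me^{nq_d}/M\big).$$
The right side tends to $1$ uniformly over $n\le\log d/(4q_d)$. Hence $N_{\mathcal L}(\varepsilon,d)\ge\log d/(4q_d)$ for every sufficiently small $\varepsilon$ and all large $d$, which proves the second assertion. ∎
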